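# Characterising and Recognising the Completions of Structured Argumentation Frameworks with Uncertain Rules and Premises

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured argumentation framework with uncertain components gives rise to a set of abstract frameworks, its completions. Proietti and Yuste-Ginel placed premise-incomplete and rule-incomplete ASPIC⁺ strictly between two abstract formalisms. We sharpen these bounds into characterisations. For uncertain premises, we identify an abstract formalism of exactly the same expressivity, and show that representability of finite inputs is decidable in polynomial time. For uncertain rules, representability is NP-complete, even when there are no defeats and all completions are listed. We nevertheless characterise uncertain rules up to the addition of isolated and duplicate arguments that create no new completions. In particular, the finite lattices formed by their completions are precisely the join-distributive ones. We also extend the known hierarchy to last-link and weakest-link preferences, and settle the comparisons left open for assumption-based argumentation (with single contraries and tree-based arguments) and for simple logic.

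## 1 Introduction

An agent preparing for a debate may not know which premises her opponent accepts, or which inference rules he will use. Each way of resolving these doubts yields a graph of arguments and defeats, called a *completion*. Abstract models of uncertainty describe such sets of graphs directly. To use them as models of structured reasoning, one needs to know which sets of graphs can come from a knowledge base.

Proietti and Yuste-Ginel (2026), henceforth PY, approach this question by comparing expressivity. Their main result is the strict hierarchy

$$\text{arg-IAFs}\prec\text{prem-ISAFs}\prec\text{rul-ISAFs}\prec\text{imp-arg-IAFs}.$$

The outer classes are argument-incomplete abstract frameworks, without and with implicative dependencies. The inner ones are ASPIC⁺ frameworks with uncertain premises and with uncertain rules. The hierarchy bounds the two structured formalisms, but does not determine what either can represent. That is the question of this paper.

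Our method is to label each abstract argument with a finite set of *switches*, all of which must be on for the argument to be present. In ASPIC⁺ the switches are the uncertain components. We show that these labels can be recovered from the completions alone, so that conditions on labels become intrinsic conditions on sets of completions.

For premises this gives an exact characterisation and a polynomial-time test. For rules no such test exists unless P = NP. The difficulty disappears if certain redundant arguments may be added, and for that relaxed notion we give a characterisation and a polynomial-time test. Section 4.6 summarises these results.

Section 2 discusses earlier work and Section 3 develops the abstract tools. Section 4 treats ASPIC⁺. Section 5 turns to assumption-based argumentation (ABA) and deductive argumentation, and Section 6 concludes.

## 2 State of the Art and Contribution

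Argument-incomplete frameworks (Baumeister et al., 2015) extend those of Dung (1995), and Fazzinga et al. (2021) equipped them with dependencies. Uncertain rules in ASPIC⁺ were studied by Yuste-Ginel and Proietti (2023), and uncertain premises by Odekerken et al. (2025). The closest work is PY, whose formalisms and notion of expressivity we adopt. Its sequel (Yuste-Ginel, 2026) concerns uncertain preferences, which produce uncertain defeats and are not treated here.

We know of no earlier characterisation of the completions of either structured class, nor of results on recognising them. We also answer three groups of questions raised by PY. First, they remark that their translation of premises into rules (PY, Theorem 10) fails under the last-link and weakest-link principles. Ours works under any restriction on preferences. Second, they ask about combined forms of uncertainty. We show that uncertain rules and premises together are strictly more expressive than uncertain rules alone. Third, we decide every comparison left open in their Figures 2 and 3.

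Several of our tools are classical. Switch labels are a special case of the conditions in conditional tables (Imieliński and Lipski, 1984). Describing a closure system by its meet-irreducible members is standard (Ganter and Wille, 1999), and Beaudou et al. (2017) give related recognition algorithms for lattices. It is well known that alternative precedence constraints generate antimatroids (Korte et al., 1991; see also Bazerman et al., 2023). Lemma 1 adapts standard antimatroid facts to our possibly infinite setting, and Corollary 1 uses theorems of Edelman (1980) and Armstrong (2009).

On the argumentation side, we use two familiar facts: defeats on a subargument are inherited, and in ABA arguments with the same conclusion have the same targets (cf. Dvořák and Woltran, 2020). Theorem 8 builds on the encoding of graphs in simple logic by one rule per node (Hunter and Woltran, 2013).

## 3 Abstract Models of Qualitative Uncertainty

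An *abstract argumentation framework* (AF) is a countable directed graph $\langle A,D\rangle$ of arguments and defeats. We write $D^-(a)$ for the set of defeaters of $a$ and $D^+(a)$ for the set of its targets.

### 3.1 Dependencies and Switches

**Definition 1** (after Fazzinga et al., 2021). An **imp-arg-IAF** is a tuple $\langle A^F,A^?,D,\Delta\rangle$, where $A$ is the disjoint union of $A^F$ and $A^?$, $\langle A,D\rangle$ is an AF, and $\Delta$ is a set of dependencies $\mathsf{IMPLY}(\Gamma,a)$ with $\varnothing\ne\Gamma\subseteq A^?$ and $a\in A^?$. Its **completions** are the subgraphs induced by the sets $S$ with $A^F\subseteq S\subseteq A$ such that $\Gamma\subseteq S$ implies $a\in S$ for each dependency. It is an **arg-IAF** if $\Delta=\varnothing$.

In every formalism below, the completions are induced subgraphs of a largest one, $\langle A,D\rangle$, so we identify them with their sets of arguments. They are closed under intersection, and $\mathrm{cl}(\Gamma)$ denotes the least completion containing $\Gamma$. A framework is **finite** if $A$ is finite.

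**Definition 2** (PY). Two frameworks are **equivalent** if some bijection between their arguments carries the completions of one, as graphs, onto those of the other. For classes of frameworks, $\mathcal X\preccurlyeq\mathcal Y$ means that each member of $\mathcal X$ is equivalent to a member of $\mathcal Y$. We write $\prec$ if the converse fails and $\equiv$ if it holds.

Our characterisations use the following formalism.

**Definition 3.** A **switch framework** (sw-IAF) is an AF $\langle A,D\rangle$ with a finite set $\ell(a)$, the **label** of $a$, for each $a\in A$. Put $\ell(\Gamma)=\bigcup_{a\in\Gamma}\ell(a)$. The elements of $E=\ell(A)$ are the **switches**. The sets $\ell(\Gamma)$ with $\Gamma\subseteq A$, including $\varnothing$, are called **feasible**. The completions are the sets
$$A_U=\{a\in A\mid \ell(a)\subseteq U\}\qquad(U\subseteq E).$$

Note that $\ell(A_U)$ is the largest feasible subset of $U$, and yields the same completion as $U$. Hence $U\mapsto A_U$ is an order isomorphism from the feasible sets onto the completions, and $\mathrm{cl}(\Gamma)=A_{\ell(\Gamma)}$.

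**Proposition 1.** *sw-IAFs $\prec$ imp-arg-IAFs, but every finite imp-arg-IAF is equivalent to a sw-IAF.*

*Proof.* For the inclusion we argue as in PY, Theorem 3. Take $A^F=A_\varnothing$ and all dependencies $\mathsf{IMPLY}(\Gamma,a)$ with $\ell(a)\subseteq\ell(\Gamma)$. Each $A_U$ satisfies them, and any $S\supseteq A_\varnothing$ that satisfies them equals $A_{\ell(S)}$.

Given a finite imp-arg-IAF, label each argument by the set of completions that omit it. The sets $A_U$ are then the intersections of completions, that is, the completions.

For strictness, take uncertain arguments $a_1,a_2,\dots$ and dependencies $\mathsf{IMPLY}(\{a_i\},a_{i+1})$. An equivalent sw-IAF would have $\ell(a_1)\supsetneq\ell(a_2)\supsetneq\cdots$, which is impossible for finite labels. ∎

**Definition 4.** A sw-IAF is:

- **accessible** if each non-empty label $\ell(a)$ has an element $e_a$ such that $\ell^-(a)=\ell(a)\setminus\{e_a\}$ is feasible;
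- **ordered** if, for some linear order on $E$, one can always take $e_a=\max\ell(a)$;
- **atomic** if for each $e\in E$ there is an argument $g_e$ with $\ell(g_e)=\{e\}$;
- **hereditary** if it is atomic and the $g_e$ can be chosen so that $D^-(g_e)\subseteq D^-(a)$ whenever $e\in\ell(a)$.

Each property implies the preceding one. In an atomic sw-IAF every set of switches is feasible. In an accessible one we fix a choice of the $e_a$.

Accessible labellings are determined by their completions. Call a completion **irreducible** if it is not the intersection of the completions that properly contain it (the empty intersection being $A$).

**Lemma 1.** *In an accessible sw-IAF:*

1. *If $U,V$ are feasible and $V\not\subseteq U$, then $U\cup\{e\}$ is feasible for some $e\in V\setminus U$.*
2. *The map $e\mapsto M_e=\{a\mid e\notin\ell(a)\}$ is a bijection from $E$ onto the irreducible completions.*

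*Consequently, equivalent accessible sw-IAFs give corresponding arguments the same labels, up to a renaming of switches.*

*Proof.* (1) Choose a smallest label $\ell(a)$ that is contained in $V$ but not in $U$. The set $\ell^-(a)$ is a union of smaller labels contained in $V$, so it is contained in $U$. Thus $U\cup\{e_a\}=U\cup\ell(a)$ is feasible.

(2) The set $U_e=\ell(M_e)$ is the largest feasible set omitting $e$. Applying (1) to $U_e$ and $E$, we can add one switch to $U_e$, and by maximality it is $e$. So $U_e\cup\{e\}$ is the least feasible set properly containing $U_e$. Hence $M_e=A_{U_e}$ is irreducible and determines $e$. Conversely, $A_U=\bigcap_{e\notin U}M_e$, so an irreducible completion is some $M_e$.

By (2), $\ell(a)$ can be identified with the set of irreducible completions omitting $a$. This gives the last claim. ∎

Accessibility also allows the exponentially many dependencies of Proposition 1 to be replaced by at most $|A|^2$.

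**Lemma 2.** *An accessible sw-IAF has the same completions as $\langle A_\varnothing,A\setminus A_\varnothing,D,\Delta_\ell\rangle$, where*
$$\Delta_\ell=\{\mathsf{IMPLY}((A_{\ell^-(a)}\setminus A_\varnothing)\cup\{b\},\,a)\mid \ell(a)\neq\varnothing,\ e_a\in\ell(b)\}.$$

*Proof.* The labels in each antecedent cover $\ell^-(a)\cup\{e_a\}=\ell(a)$, so every $A_U$ satisfies $\Delta_\ell$.

Conversely, let $S\supseteq A_\varnothing$ satisfy $\Delta_\ell$. We show by induction on $|\ell(a)|$ that $\ell(a)\subseteq\ell(S)$ implies $a\in S$. This holds for empty labels. Otherwise $A_{\ell^-(a)}\subseteq S$ by induction, and some $b\in S$ has $e_a\in\ell(b)$. The corresponding dependency gives $a\in S$. Hence $S=A_{\ell(S)}$. ∎

### 3.2 Expressivity up to Padding

Equivalence is sensitive to every argument, including those that play no part in any conflict. To see how much depends on this, we introduce two weaker comparisons.

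**Definition 5.** Let $F$ and $F'$ have largest completions $\langle A,D\rangle$ and $\langle A',D'\rangle$. We call $F'$ a **padding** of $F$ if, after renaming, $\langle A,D\rangle$ is an induced subgraph of $\langle A',D'\rangle$ and:

- $S\mapsto S\cap A$ maps the completions of $F'$ onto those of $F$;
- each $x\in A'\setminus A$ is either **isolated**, having no defeaters and no targets, or a **copy** of some $a\in A$. The latter means that $x$ and $a$ have the same defeaters and targets in $F'$, and that every completion containing $x$ contains $a$.

The padding is **faithful** if $S\mapsto S\cap A$ is also injective.

Padding is semantically harmless. A complete extension contains all isolated arguments that are present, and it contains a copy that is present iff it contains the original.

**Lemma 3.** *Let a sw-IAF $F'$ be a padding of $F$. Restricting $F'$ to $A$ gives a sw-IAF equivalent to $F$. If the padding is faithful, this restriction is accessible, ordered or atomic whenever $F'$ is.*

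*Proof.* The first claim holds because $A'_U\cap A=A_U$. Suppose the padding is faithful, and let $U$ be feasible in $F'$. Then $V=\ell(A_U)$ is also feasible in $F'$, and $A_V=A_U$. Injectivity gives $A'_V=A'_U$, so $U=V$. Thus $F'$ and its restriction have the same feasible sets. The three properties follow, since $\{e\}$ is feasible only if it is a label. ∎

## 4 ASPIC⁺ with Uncertain Rules and Premises

### 4.1 ASPIC⁺ in Brief

We recall ASPIC⁺ (Modgil and Prakken, 2013) in the form used by PY. An **argumentation theory** consists of:

- a countable language with a contrariness function $\varphi\mapsto\overline\varphi$, where each $\varphi$ has a *contradictory*, that is, some $\psi\in\overline\varphi$ with $\varphi\in\overline\psi$;
- disjoint sets of strict and defeasible rules, each a pair $\langle\Phi,\varphi\rangle$ of a finite set of formulas (the body) and a formula (the head);
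- a partial function naming defeasible rules by formulas;
- a set of premises, divided into axioms and ordinary premises.

Rules and premises are the theory's **components**. An **argument** is a finite tree. It is either a premise $[\varphi]$, which concludes $\varphi$, or an application of a rule $\langle\Phi,\varphi\rangle$, which concludes $\varphi$ and has one immediate subargument concluding each member of $\Phi$. As in PY's examples, antecedents are neither ordered nor repeated. The component at the root is the argument's **top**, and each argument is a subargument of itself.

Fix a preference relation on arguments, with strict part $<$. An argument $X$ concluding $\varphi$ **defeats** $Y$ if $Y$ has a subargument $Z$, concluding $\psi$, for which one of the following holds:

- *Undercutting.* The top of $Z$ is a defeasible rule named $\nu$, and $\varphi\in\overline\nu$.
- *Undermining or rebutting.* The top of $Z$ is an ordinary premise or a defeasible rule, $\varphi\in\overline\psi$, and either $\psi\notin\overline\varphi$ or $X\not<Z$.

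**Definition 6.** An **ISAF** is a theory with a preference relation, in which some components are marked as uncertain. A completion is the AF obtained after deleting any set of uncertain components and restricting names and preferences accordingly. In a **rul-ISAF** only rules are uncertain, and in a **prem-ISAF** only premises are.

The last two classes are those of PY. In our constructions, the language consists of the atoms mentioned and their negations, which serve only as the required contradictories. Anything left unspecified is empty.

The **natural label** of an argument is the set of uncertain components occurring in it. An argument survives a deletion iff its components do, and defeats between surviving arguments are unchanged. So an ISAF has the same completions as the sw-IAF given by its natural labels, and we identify the two.

**Lemma 4.** *In any ISAF, if $Z$ is a subargument of $Y$, then $\ell(Z)\subseteq\ell(Y)$ and $D^-(Z)\subseteq D^-(Y)$. Moreover, every ISAF is accessible, every finite ISAF is ordered, and every prem-ISAF is hereditary.*

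*Proof.* The first claim follows from the definitions, because subarguments of $Z$ are subarguments of $Y$. It shows that prem-ISAFs are hereditary, with $g_\varphi=[\varphi]$.

For accessibility, let $\ell(X)\ne\varnothing$. List the subarguments of $X$ as $Z_1,\dots,Z_k$, each after its own proper subarguments. The feasible sets $\ell(\{Z_1,\dots,Z_i\})$ grow from $\varnothing$ to $\ell(X)$, gaining at most the top of $Z_i$ at step $i$. So one of them is $\ell(X)$ minus one element.

Now let the ISAF be finite, and let $h(e)$ be the greatest height of an argument with top $e\in E$. Suppose $f\in E$ is the top of a proper subargument of an argument with top $e$. Replace an occurrence of that subargument by a tallest argument with top $f$. The replacement has the same conclusion, so the result is an argument, and $h(f)<h(e)$.

Order $E$ by $h$, breaking ties arbitrarily, and let $e=\max\ell(X)$. Each $f\in\ell(X)\setminus\{e\}$ is the top of a subargument $Z_f$ of $X$. As $f=\max\ell(Z_f)$, we have $e\notin\ell(Z_f)$. Hence $\ell(X)\setminus\{e\}=\bigcup_f\ell(Z_f)$ is feasible. ∎

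### 4.2 Uncertain Rules

Does ASPIC⁺ impose any constraint beyond those of Lemma 4? Up to faithful padding it does not, whatever the defeat relation.

**Theorem 1.** *For an imp-arg-IAF $F$, the following are equivalent:*

1. *Some rul-ISAF is a faithful padding of $F$.*
2. *Some ISAF is a faithful padding of $F$.*
3. *$F$ is equivalent to an accessible sw-IAF.*

*For finite $F$, the equivalence also holds with finite paddings in (1) and (2), and "ordered" in place of "accessible" in (3).*

*Proof.* In both versions, (1) trivially implies (2), and (2) implies (3) by Lemmas 3 and 4. So let $F$ be an accessible sw-IAF. Build a rul-ISAF with no premises and these rules:

- for each $e\in E$, an uncertain strict rule $\langle\{u_e\},v_e\rangle$, which we identify with $e$;
- for each $a$ with $\ell(a)\ne\varnothing$, a certain strict rule $s_a=\langle\{v_f\mid f\in\ell^-(a)\},u_{e_a}\rangle$;
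- for each $a$, a certain defeasible rule $d_a=\langle\{v_f\mid f\in\ell(a)\},p_a\rangle$, named $n_a$.

Put $p_b\in\overline{n_a}$ iff $b\in D^-(a)$. Write $\ell'$ for the natural labelling.

**Claim 1.** *Every $\ell'(X)$ is feasible in $F$.*

We use induction on $X$. If its top is certain, its label is the union of the labels of its immediate subarguments. If its top is $e$, its immediate subargument $Y$ has top $s_a$ for some $a$ with $e_a=e$. Every argument for $v_f$ has top $f$, so $\ell^-(a)\subseteq\ell'(Y)$. Thus $\ell'(X)=\ell'(Y)\cup\ell(a)$ is feasible.

**Claim 2.** *If $f\in\ell(a)$, some argument for $v_f$ has its label contained in $\ell(a)$.*

We use induction on $|\ell(a)|$. Each $f\in\ell^-(a)$ lies in a label $\ell(b)\subseteq\ell^-(a)$, to which the hypothesis applies. For $f=e_a$, apply $s_a$ to the arguments so obtained, and then apply the rule $e_a$.

Every argument for $p_a$ has a label containing $\ell(a)$. By Claim 2 we can choose one, $X_a$, whose label is exactly $\ell(a)$. With Claim 1, this shows that the two frameworks have the same feasible sets. Identifying $a$ with $X_a$, the map $A'_U\mapsto A'_U\cap A=A_U$, for feasible $U$, is therefore a bijection between their completions.

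No $p_a$ occurs in a body, so the rules $d_a$ occur only as tops. Hence $X$ defeats $Y$ iff they conclude some $p_b$ and $p_a$ with $b\in D^-(a)$. It follows that the $X_a$ induce $\langle A,D\rangle$, that every other argument for $p_a$ is a copy of $X_a$, and that all remaining arguments are isolated. We have a faithful padding.

Finally, let $F$ be finite and ordered, and take $e_a=\max\ell(a)$. There are finitely many rules, and the body of a rule for $u_e$ contains only atoms $v_f$ with $f$ before $e$. By induction along the order, each $u_e$ and $v_e$ has finitely many arguments. So the padding is finite. ∎

**Example 1.** Label six arguments by $\{1\}$, $\{1,2\}$, $\{1,2,3\}$, $\{4\}$, $\{3,4\}$ and $\{2,3,4\}$. This sw-IAF is accessible. It is not ordered, since the third label forces 2 before 3 and the last forces 3 before 2. By Lemma 1 and Theorem 1, it has faithful paddings by rul-ISAFs, but all of them have infinitely many arguments.

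The theorem has a lattice-theoretic consequence. An *antimatroid* is a family of subsets of a finite set that contains $\varnothing$ and has the property in Lemma 1(1). It is *supersolvable* if, for some linear order, $e=\min(V\setminus U)$ always works there. Up to isomorphism, the finite join-distributive lattices are exactly the antimatroids ordered by inclusion (Edelman, 1980, Theorem 3.3, in dual form). Such a lattice is supersolvable iff the antimatroid is (Armstrong, 2009, Theorem 2.13).

**Corollary 1.** *A finite lattice is isomorphic to the lattice of completions of a rul-ISAF iff it is join-distributive. It is isomorphic to that of a finite rul-ISAF iff it is join-distributive and supersolvable.*

*Proof.* If there are finitely many completions, there are finitely many labels, so $E$ is finite. By Lemmas 1 and 4, the feasible sets then form an antimatroid. In the ordered case, induction on size shows that initial segments of labels are feasible. Hence so are initial segments of feasible sets. The set $U\cup\{\min(V\setminus U)\}$ is the union of $U$ and an initial segment of $V$, so the antimatroid is supersolvable.

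Conversely, repeated use of the defining property shows that an antimatroid is closed under unions. It also shows that each member can be built from $\varnothing$ one element at a time, in increasing order in the supersolvable case. Take one argument for each member, labelled by that member, and no defeats. This is an accessible (respectively, ordered) sw-IAF whose feasible sets are the given antimatroid. The construction of Theorem 1 preserves the feasible sets. ∎

### 4.3 Uncertain Premises

For premises, the converse of Lemma 4 holds without any padding.

**Theorem 2.** *prem-ISAFs $\equiv$ hereditary sw-IAFs.*

*Proof.* One direction is Lemma 4. For the other, take a hereditary sw-IAF and let $G=\{g_e\mid e\in E\}$. Define a prem-ISAF as follows.

- For $g\in G$, let $p_g$ be an uncertain ordinary premise, and put $p_b\in\overline{p_g}$ iff $b\in D^-(g)$.
- For $a\notin G$, let $\langle\{p_{g_e}\mid e\in\ell(a)\},p_a\rangle$ be a certain defeasible rule named $n_a$, and put $p_b\in\overline{n_a}$ iff $b\in D^-(a)$.

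There is exactly one argument $X_a$ for each $p_a$, and there are no others. Identifying $e$ with $p_{g_e}$, the natural label of $X_a$ is $\ell(a)$.

The subarguments of $X_a$ are itself and the premises $[p_{g_e}]$ with $e\in\ell(a)$. There are no rebuttals and no preferences. So $X_b$ defeats $X_a$ iff
$$b\in D^-(a)\cup\bigcup_{e\in\ell(a)}D^-(g_e).$$
By heredity this set is $D^-(a)$. Thus $a\mapsto X_a$ is an equivalence. ∎

Faithful padding removes the condition on defeats, and arbitrary padding also removes the condition on labels.

**Theorem 3.** *Let $F$ be an imp-arg-IAF.*

1. *Some prem-ISAF is a faithful padding of $F$ iff $F$ is equivalent to an atomic sw-IAF.*
2. *Some prem-ISAF is a padding of $F$ iff some ISAF is, iff $F$ is equivalent to a sw-IAF. These conditions hold for every finite $F$.*

*In both cases it suffices to add isolated arguments.*

*Proof.* Necessity follows from Lemmas 3 and 4. Given a sw-IAF, add an isolated argument labelled $\{e\}$ for each switch $e$. This padding is hereditary, so Theorem 2 applies. If the original is atomic, the feasible sets are unchanged, so the padding is faithful. Proposition 1 gives the claim about finite $F$. ∎

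### 4.4 Comparing Rules, Premises and Their Combination

In applications, preferences are usually derived from rankings of rules and premises. To cover such restrictions, let a **policy** $\pi$ assign to each theory a non-empty set of permitted preference relations. A subscript $\pi$ restricts a class to the frameworks whose preference is permitted. The unrestricted classes arise from the policy that permits everything.

Call $\pi$ **neutral** if, for each theory, it permits a relation with no strict preference between two ordinary premises $[\varphi]$ and $[\psi]$. The last-link and weakest-link principles of Modgil and Prakken (2013) are neutral, since one may rank all ordinary premises equally.

**Theorem 4.**

1. *For every policy $\pi$, prem-ISAFs $\prec$ rul-ISAFs$_\pi$ $\prec$ ISAFs$_\pi$.*
2. *For every neutral policy $\pi$, prem-ISAFs$_\pi$ $\equiv$ prem-ISAFs.*
3. *ISAFs $\prec$ accessible sw-IAFs $\prec$ sw-IAFs.*

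*Proof.* (1) A prem-ISAF is hereditary, so we may assume that it has the form constructed in Theorem 2. Replace each premise $p_g$ by an uncertain defeasible rule $\langle\varnothing,p_g\rangle$ named $n_g$. Replace each condition $p_b\in\overline{p_g}$ by $p_b\in\overline{n_g}$. There is still one argument for each $p_a$, with the same label and the same defeaters. All attacks are now undercuts, so any permitted preference can be used. Thus prem-ISAFs $\preccurlyeq$ rul-ISAFs$_\pi$.

The two separating examples below have no attacks, so they work under every policy. The uncertain strict rules $\langle\varnothing,p\rangle$ and $\langle\{p\},q\rangle$ give exactly three completions. No prem-ISAF does, since its feasible sets form a power set.

Now add $p$ as an uncertain premise. The resulting ISAF has four arguments $a,b,c,d$, labelled $\{1\},\{2\},\{1,3\},\{2,3\}$. By Lemma 1, an equivalent rul-ISAF has the same natural labels. By Lemma 4, $a$ and $b$ have no proper subarguments. They are therefore applications of distinct rules with empty bodies, and so have distinct conclusions. Also by Lemma 4, $c$ has top 3 and sole proper subargument $a$, while $d$ has top 3 and sole proper subargument $b$. Then $a$ and $b$ both conclude the single body formula of rule 3, a contradiction.

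(2) In the construction of Theorem 2, a preference can only affect the undermining of a premise $[p_g]$ by an argument $X_b$ with $p_g\in\overline{p_b}$. In that case $b\in G$, so $X_b$ is an ordinary premise too. Hence the preference given by neutrality leaves all defeats unchanged.

(3) The inclusions follow from Lemma 4 and the definitions. Consider two arguments labelled $\{1\}$, each defeated only by the other. This sw-IAF is accessible. In an equivalent ISAF, neither argument is a subargument of the other, by Lemma 4. Each therefore consists of a single component. By Lemma 1 this is component 1 in both cases, so the two arguments coincide, a contradiction.

Finally, consider three arguments labelled $\{1,2\},\{1,3\},\{2,3\}$. The irreducible completions are the three singletons. By Lemma 1, every label in an equivalent accessible sw-IAF would have two elements. But in an accessible sw-IAF a smallest non-empty label has one element. ∎

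In particular, PY's hierarchy holds under both the last-link and the weakest-link principle.

### 4.5 Recognising Structured Uncertainty

Can one tell whether a given abstract model has a structured counterpart? In this subsection the input is a finite imp-arg-IAF, presented either by its dependencies or by the list of all its completions. Both theorems hold for both presentations. In either case $\mathrm{cl}$ is computable in polynomial time, by forward chaining or by intersection.

**Theorem 5.** *One can decide in polynomial time whether the input is equivalent to a prem-ISAF. The same holds for whether it has a faithful padding by a prem-ISAF, by a rul-ISAF, or by a finite rul-ISAF.*

*Proof.* We first establish two claims.

**Claim 1.** *Given an accessible labelling of the input's arguments, one can test in polynomial time whether it yields the input's completions.*

If the input is given by dependencies, compare it with the framework of Lemma 2. Check that the certain arguments agree, and that for each $\mathsf{IMPLY}(\Gamma,a)$ of either framework, $a\in\mathrm{cl}(\Gamma)$ in the other. If the input is a list, check that $A_\varnothing$ is listed, that each listed $S$ equals $A_{\ell(S)}$, and that $A_{\ell(S)\cup\ell(a)}$ is listed for each listed $S$ and each $a$.

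**Claim 2.** *One can find in polynomial time an accessible labelling that yields the input's completions, or determine that none exists.*

For each $a$, let $\Gamma_a=\{b\in\mathrm{cl}(\{a\})\mid a\notin\mathrm{cl}(\{b\})\}$. If $a\notin\mathrm{cl}(\Gamma_a)$, extend $\mathrm{cl}(\Gamma_a)$ greedily to a completion $N_a$ that is maximal among those omitting $a$. Every larger completion contains $a$, so $N_a$ is irreducible. As a candidate, label each argument by the set of those $N_a$ that omit it.

Suppose that a suitable accessible labelling $\ell$ exists. Given a switch $e$, choose a minimal label $\ell(a)$ containing it. Then $e_a=e$, since otherwise a label inside $\ell^-(a)$ would contain $e$. As $\Gamma_a=\{b\mid\ell(b)\subsetneq\ell(a)\}$, we get $\ell(\Gamma_a)=\ell(a)\setminus\{e\}$. Thus a completion containing $\Gamma_a$ omits $a$ iff it is contained in $M_e$, and so $N_a=M_e$. By Lemma 1, the candidate is $\ell$ up to renaming. It therefore suffices to check that the candidate is accessible and to apply Claim 1. This proves Claim 2.

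By Lemma 1 and Theorems 1–3, it remains to test whether this labelling is atomic, hereditary or ordered. The first two tests are direct.

For the third, call $e$ *removable* if $\ell(a)\setminus\{e\}$ is feasible for all $a$. If the framework is ordered and $E\neq\varnothing$, its last switch is removable. If $e$ is removable, the framework is ordered iff its restriction to $M_e$ is: in one direction restrict the order, and in the other put $e$ last. So we can delete removable switches greedily, and accept iff no switch is left. ∎

Without padding, rules behave very differently. An uncertain rule applies to every combination of arguments for its body formulas, so the arguments with that top form a Cartesian product. Finding the factors turns out to be hard.

**Theorem 6.** *Deciding whether the input is equivalent to a rul-ISAF is NP-complete, and likewise for ISAFs. Hardness holds under every policy, even for inputs that have no defeats and are equivalent to ordered sw-IAFs.*

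*Proof.* **Membership.** Suppose an equivalent ISAF exists, and let $N=|A|$. Delete the components that occur in no argument. Each remaining component is the top of an argument, so at most $N$ remain, and all their formulas are conclusions of arguments. Restrict the language to these conclusions, the names of the remaining rules, and one contradictory for each. This leaves at most $4N$ formulas and changes no completion.

The certificate consists of this ISAF, with its preference given as a relation on $A$, and a table giving the top and immediate subarguments of each $a\in A$. Check that the table is acyclic, that its rows are well formed and distinct, and that each premise has a row. For each rule, check that the number of rows with that top is the product, over its body formulas $\varphi$, of the number of rows concluding $\varphi$. By induction on height, the table then lists every argument exactly once. Compute the defeats and compare them with $D$. Compute the natural labels and apply Claim 1 of Theorem 5.

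**The reduction.** Three-dimensional matching is the following NP-complete problem (Karp, 1972). Given $H\subseteq\{1,\dots,n\}^3$, is there a *matching* $H'\subseteq H$, meaning that for each coordinate $i$ and value $j$ exactly one $m\in H'$ has $m_i=j$? We may assume that $n$ is prime. Indeed, by Bertrand's postulate we can enlarge $n$ to a prime at most $2n$, adding the triple $(j,j,j)$ for each new $j$.

We define a sw-IAF without defeats. Its switches are $e$ and six chains
$$x^i_1,\dots,x^i_{n+1}\qquad\text{and}\qquad y^i_1,\dots,y^i_{n+1}\qquad(i=1,2,3).$$
The last switch of a chain is its *end*. Write ${\downarrow}z$ for the initial segment of a chain up to and including $z$. For $1\le j\le n$, put
$$B_i={\downarrow}x^i_{n+1}\cup{\downarrow}y^i_{n+1},\qquad P^i_j={\downarrow}x^i_j\cup{\downarrow}y^i_{n+1-j}.$$
The sets $P^i_1,\dots,P^i_n$ are distinct, have $n+1$ elements each, and contain no end. Their intersection is $\{x^i_1,y^i_1\}$.

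There is one argument for each of the following labels, and we identify arguments with their labels:

- the *segments* ${\downarrow}z$, for each chain switch $z$;
- the three *masks* $W_i=\bigcup_{k\ne i}B_k$;
- the *triples* $Q_m=P^1_{m_1}\cup P^2_{m_2}\cup P^3_{m_3}$, for $m\in H$;
- the $3n$ *goals* $T^i_j=\{e\}\cup W_i\cup P^i_j$.

This sw-IAF is ordered: sort the chain switches by subscript and put $e$ last. A feasible set consists of a possibly empty initial segment of each chain, and possibly $e$. So there are at most $2(n+2)^6$ completions, and they can be listed in polynomial time. Lemma 2 gives a presentation by dependencies in polynomial time.

**Claim 1.** *If $H$ has a matching $H'$, the sw-IAF is equivalent to a rul-ISAF.*

Use no premises and only strict rules, treating chain switches as atoms.

- For each chain $z_1,\dots,z_{n+1}$, take uncertain rules $\langle\varnothing,z_1\rangle$ and $\langle\{z_{j-1}\},z_j\rangle$ for $2\le j\le n+1$.
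- For each $i$, take a certain rule with head $w$ whose body is the set of the four ends in $W_i$.
- For each $m\in H$, take a certain rule with body $\{x^i_{m_i},y^i_{n+1-m_i}\mid i=1,2,3\}$. Its head is $q$ if $m\in H'$, and $q'$ otherwise.
- For $e$, take the uncertain rule $\langle\{w,q\},t\rangle$.

The first three groups generate each segment, mask and triple exactly once. The last rule generates one argument for each $i$ and each $m\in H'$, with label $\{e\}\cup W_i\cup Q_m=T^i_{m_i}$. As $H'$ is a matching, each goal is generated exactly once. There are no attacks, so any preference can be used.

**Claim 2.** *If the sw-IAF is equivalent to an ISAF, then $H$ has a matching.*

By Lemmas 1 and 4, we may take the natural labels to be the given ones. Every goal has a subargument with top $e$, which is again a goal. Distinct goals are incomparable under inclusion. Hence the goals are exactly the arguments with top $e$, and none is a proper subargument of another. As there are several goals, $e$ is a rule.

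For each formula in the body of $e$, take the class of arguments concluding it. These classes $C_1,\dots,C_k$ are pairwise disjoint and contain no goal. The map
$$(c_1,\dots,c_k)\longmapsto\{e\}\cup c_1\cup\dots\cup c_k\tag{$*$}$$
is a bijection from $C_1\times\dots\times C_k$ onto the goals. Since $3n$ is a product of two primes, at most two classes have more than one element. Let $V$ be the union of the labels in the singleton classes. It omits $e$ and is contained in every goal, so
$$V\subseteq\{x^i_1,y^i_1\mid i=1,2,3\}.$$

Every goal contains exactly four ends. The set $V$ contains none, and a segment or triple contains at most one. So every tuple in $(*)$ includes a mask. Consequently some class, say $C_1$, consists entirely of masks, as otherwise we could choose a non-mask from each class. No other class contains a mask, since two distinct masks contain six ends between them. The only mask contained in $T^i_j$ is $W_i$, so $C_1=\{W_1,W_2,W_3\}$. There is therefore exactly one other non-singleton class, say $C_2$.

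Let $c\in C_2$. For each $i$, the set $\{e\}\cup W_i\cup c\cup V$ is a goal containing $W_i$, so $(c\cup V)\cap B_i=P^i_j$ for some $j$. Since $|P^i_j|\ge3$ and $|V\cap B_i|\le2$, the label $c$ meets all three $B_i$. It is therefore a triple $Q_m$. As $V\subseteq Q_m$, the tuple containing $W_i$ and $Q_m$ is sent to $T^i_{m_i}$. Bijectivity of $(*)$ now says exactly that $\{m\mid Q_m\in C_2\}$ is a matching. ∎

### 4.6 Summary of Results

Proposition 1 and Theorems 2 and 4 refine the hierarchy as follows. The first step is due to PY (Theorems 5 and 6).

$$\begin{aligned}\text{arg-IAFs}&\prec\text{prem-ISAFs}\equiv\text{hereditary sw-IAFs}\prec\text{rul-ISAFs}\prec\text{ISAFs}\\&\prec\text{accessible sw-IAFs}\prec\text{sw-IAFs}\prec\text{imp-arg-IAFs}.\end{aligned}$$

The table shows which sw-IAFs each class represents, up to equivalence. Complexities refer to recognition on finite inputs.

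| Class | Without padding | Faithful padding | Any padding |
|---|---|---|---|
| prem-ISAFs | hereditary (in P) | atomic (in P) | all |
| finite rul-ISAFs | NP-complete | finite ordered (in P) | all finite |
| rul-ISAFs, ISAFs | NP-complete | accessible (in P) | all |

## 5 Other Structured Formalisms with Uncertain Components

### 5.1 Uncertainty in ABA

We use ABA (Toni, 2014) as PY do. A framework has rules, assumptions, and a single contrary $\overline\alpha$ for each assumption $\alpha$. Arguments are trees as in Section 4.1, and $X$ defeats $Y$ iff $X$ concludes the contrary of an assumption of $Y$. Marking assumptions as uncertain gives **asu-IABAFs**, and marking rules gives **rul-IABAFs**.

PY expected both classes to subsume arg-IAFs, and rules to subsume assumptions. None of these three inclusions holds.

**Theorem 7.** *The classes of arg-IAFs, asu-IABAFs and rul-IABAFs are pairwise incomparable. Moreover, asu-IABAFs $\prec$ prem-ISAFs and rul-IABAFs $\prec$ rul-ISAFs. In particular, imp-arg-IAFs $\not\preccurlyeq$ asu-IABAFs.*

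*Proof.* For the inclusions, read rules as strict and assumptions as ordinary premises, use the empty preference, and add a fresh contradictory for each formula.

Consider the AF with three arguments and defeats $a\to b$, $a\to c$, $b\to c$. Suppose an ABA framework generates it. Then $b$ concludes $\overline\alpha$ for some assumption $\alpha$. So $b$ defeats $[\alpha]$, and $[\alpha]=c$. Since $a$ defeats $c$, it also concludes $\overline\alpha$. Thus $a$ and $b$ have the same targets, which is false. Hence neither ABA class subsumes arg-IAFs. Both inclusions are then strict, because the ASPIC⁺ classes do subsume arg-IAFs.

Conversely, arg-IAFs subsume neither ABA class (PY, Theorems 11 and 12). Indeed, an uncertain assumption $p$, or an uncertain rule $\langle\varnothing,p\rangle$, combined with a certain rule $\langle\{p\},q\rangle$, gives two uncertain arguments that always occur together.

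The two uncertain rules in the proof of Theorem 4(1) form a rul-IABAF with three completions, which no prem-ISAF has. So rul-IABAFs $\not\preccurlyeq$ asu-IABAFs.

Finally, one uncertain assumption with $\overline\alpha=\alpha$ gives an empty completion and a completion with a defeat. In a rul-IABAF any defeat requires an assumption, which belongs to every completion. So asu-IABAFs $\not\preccurlyeq$ rul-IABAFs. ∎

### 5.2 Uncertainty in Deductive Argumentation

A knowledge base of *simple logic* (Besnard and Hunter, 2014) is a set of literals and rules $\alpha_1\wedge\dots\wedge\alpha_k\to\beta$ over literals. The relation $\vdash$ is the least one such that $\Gamma\vdash\beta$ whenever $\Gamma$ contains such a rule and, for each $i$, either $\alpha_i\in\Gamma$ or $\Gamma\vdash\alpha_i$. An argument is a pair $\langle\Gamma,\beta\rangle$, where $\Gamma$ is a minimal subset of the knowledge base with $\Gamma\vdash\beta$. It defeats the arguments that use a rule whose body contains the complement of $\beta$. Marking part of the knowledge base as uncertain gives an **ISLAF** (PY).

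A literal on its own is not an argument here. Switches therefore need not show up in the graph, and we obtain a second characterisation without padding.

**Theorem 8.** *ISLAFs have exactly the expressivity of the sw-IAFs in which $\{D^+(b)\mid b\in D^-(a)\}$ is finite for every $a$. Hence every finite imp-arg-IAF, and so every finite arg-IAF, is equivalent to an ISLAF. When infinite frameworks are allowed, arg-IAFs $\not\preccurlyeq$ ISLAFs.*

*Proof.* Given an ISLAF, label $\langle\Gamma,\beta\rangle$ by the uncertain part of $\Gamma$. By minimality $\Gamma$ is finite, so this is a sw-IAF with the same completions. The defeaters of an argument have only finitely many conclusions, and arguments with the same conclusion have the same targets. This gives the finiteness condition.

Conversely, take a sw-IAF satisfying the condition. Introduce atoms $v_e$ for switches, $t_a$ for arguments, and $p_T$ for sets $T$ of the form $D^+(b)$. Let the literals $v_e$ be uncertain. Let the literals $t_a$ and $\neg p_T$ be certain, together with one rule for each $a$:
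$$t_a\ \wedge\bigwedge_{e\in\ell(a)}v_e\ \wedge\bigwedge_{T\in\{D^+(b)\,\mid\, b\in D^-(a)\}}\neg p_T\ \ \to\ \ p_{D^+(a)}.$$
No head is a body literal of any rule. So there is exactly one argument $X_a$ for each $a$, consisting of its rule and that rule's body literals, and there are no others. The uncertain part of $X_a$ is $\{v_e\mid e\in\ell(a)\}$. Moreover, $X_c$ defeats $X_a$ iff $D^+(c)=D^+(b)$ for some $b\in D^-(a)$, which holds iff $c\in D^-(a)$. Thus $a\mapsto X_a$ is an equivalence.

The claim about finite frameworks follows from Proposition 1. For the last claim, take certain arguments $0,1,2,\dots$, where $i$ defeats $j$ iff $i>j$. The infinitely many defeaters of $0$ have pairwise distinct sets of targets. ∎

**Remark 1.** PY (Theorem 18) derive imp-arg-IAFs $\not\preccurlyeq$ ISLAFs by reference to a three-argument example. Theorem 8 shows that no finite example can serve. Their statement remains true, by the infinite example in Proposition 1.

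## 6 Conclusions and Research Perspectives

We have determined exactly which sets of completions arise from uncertain premises in ASPIC⁺, and from uncertain knowledge bases in simple logic. For uncertain rules, our characterisation holds up to faithful padding. We give no structural criterion without padding, and Theorem 6 shows that none can be checkable in polynomial time unless P = NP.

The results also indicate how robust PY's hierarchy is. It survives the standard restrictions on preferences. Premises, rules and implicative dependencies also remain distinct under faithful padding. On finite frameworks, however, the three coincide once isolated arguments may be added freely.

Some natural questions remain. We have not characterised the two ABA classes, nor determined the least number of arguments needed in a faithful padding. It would also be interesting to extend switch labels to defeats, in order to treat uncertain preferences and contraries.

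## References

- Armstrong, D. (2009). The sorting order on a Coxeter group. *Journal of Combinatorial Theory, Series A* 116. arXiv:0712.1047.
- Baumeister, D., Rothe, J., and Schadrack, H. (2015). Verification in argument-incomplete argumentation frameworks. *Proc. ADT*.
- Bazerman, G., Minichiello, E., and Puzio, R. (2023). A mathematical model of package management systems. arXiv:2302.05417.
- Beaudou, L., Mary, A., and Nourine, L. (2017). Algorithms for k-meet-semidistributive lattices. *Theoretical Computer Science* 658.
- Besnard, P., and Hunter, A. (2014). Constructing argument graphs with deductive arguments: a tutorial. *Argument & Computation* 5.
- Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77.
- Dvořák, W., and Woltran, S. (2020). Complexity of abstract argumentation under a claim-centric view. *Artificial Intelligence* 285.
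- Edelman, P. H. (1980). Meet-distributive lattices and the anti-exchange closure. *Algebra Universalis* 10.
- Fazzinga, B., Flesca, S., and Furfaro, F. (2021). Reasoning over argument-incomplete AAFs in the presence of correlations. *Proc. IJCAI*.
- Ganter, B., and Wille, R. (1999). *Formal Concept Analysis: Mathematical Foundations*. Springer.
- Hunter, A., and Woltran, S. (2013). Structural properties for deductive argument systems. *Proc. ECSQARU*.
- Imieliński, T., and Lipski, W. (1984). Incomplete information in relational databases. *Journal of the ACM* 31.
- Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum.
- Korte, B., Lovász, L., and Schrader, R. (1991). *Greedoids*. Springer.
- Modgil, S., and Prakken, H. (2013). A general account of argumentation with preferences. *Artificial Intelligence* 195.
- Odekerken, D., Lehtonen, T., Wallner, J. P., and Järvisalo, M. (2025). Argumentative reasoning in ASPIC⁺ under incomplete information. *Journal of Artificial Intelligence Research*.
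- Proietti, C., and Yuste-Ginel, A. (2026). Expressivity results for structured argumentation frameworks with uncertain rules and premises. *Journal of Artificial Intelligence Research* 87, Article 15. arXiv:2510.18631.
- Toni, F. (2014). A tutorial on assumption-based argumentation. *Argument & Computation* 5.
- Yuste-Ginel, A. (2026). Some results about the expressivity of preference-incomplete structured argumentation frameworks. arXiv:2606.23055.
- Yuste-Ginel, A., and Proietti, C. (2023). On the instantiation of argument-incomplete argumentation frameworks. *CEUR Workshop Proceedings* 3546.
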